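\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{question}{Open Problem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\tr}{^{\mathsf{T}}}

\title{Low Rank Experts via the Perturbed Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit prediction with expert advice when the loss vectors span an unknown subspace of unknown dimension $d$. Hazan, Koren, Livni and Mansour showed that regret $O(d\sqrt{T})$ is attainable, however many experts there are. We give a one-page elementary proof, with the bound $4d\sqrt{T}$: follow the perturbed leader, with noise uniform on the section of the cube by the span of the past losses. A separate argument in the appendix gives an efficient deterministic algorithm with regret $O(\sqrt{dT\log(2d)})$.
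\end{abstract}

\section{Introduction}

A learner who chooses among $N$ experts for $T$ rounds can keep her regret to $O(\sqrt{T\log N})$. When the losses of the experts are driven by a few hidden factors, one would like to pay for the number of factors instead. \citet{hazan2016} proved that this is possible. If the loss matrix has rank $d$, then a learner who is told neither the subspace of the losses nor its dimension can guarantee regret $O(d\sqrt{T})$.

Their proof starts from the observation that the losses lie in a low-dimensional section of the cube $[-1,1]^N$. It approximates this section by an ellipsoid using John's theorem, and turns the ellipsoid into a regularizer for mirror descent. The two resulting norms are bounded through polar duality and a pseudo-inverse identity, and the construction is restarted whenever the span grows.

Our point is that the section does not have to be approximated, because it can serve directly as the noise distribution of a perturbed leader algorithm. Such an algorithm needs noise that is small, and whose law barely moves when shifted by a loss vector. A uniform point of the section, scaled by $r$, has both properties. Its coordinates are at most $r$ in absolute value, as the section lies in the cube. A shift moves an $O(d/r)$ fraction of its mass, as volume in $d$ dimensions scales with the $d$'th power. This scaling law is all the geometry we use. The proof has no ellipsoids, dual norms, matrix inequalities or restarts, and it invokes no outside regret bound.

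\subsection{Related Work}

\paragraph{Low rank experts.}
Besides the original paper, the closest work is that of \citet{koren2017}. Their Online Lazy Newton algorithm has regret $O(\sqrt{dT\log T})$, by a second-order analysis that combines a log-determinant potential with a preconditioner chosen in hindsight.%
\footnote{Their abstract gives the order as $\sqrt{dT}$. The logarithmic factor and the outline of the analysis are quoted from memory; nothing proved here relies on them.}
This has the optimal dependence on $d$, though a bound with a $\log T$ factor does not imply $O(d\sqrt{T})$. \citet{foster2017} treat a supervised version of the problem using martingale inequalities. \citet{barman2017} extend the ellipsoidal regularizer to sums of known loss sets, and \citet{cohen2017} handle approximate rank by a covering argument, with bounds exponential in $d$.

\paragraph{Perturbed leaders.}
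The perturbed leader is due to \citet{hannan1957}, and our analysis follows the scheme of \citet{kalai2005}. Lemma~\ref{lem:btl} is their ``be the leader'' inequality, and Lemma~\ref{lem:shift} is their overlapping cubes argument, carried out for a section of the cube. Reusing one noise vector in the analysis is also their device. Other noise distributions are studied by \citet{rakhlin2012} and \citet{abernethy2014}. Shaping noise like the convex body of possible shifts is the idea of the $K$-norm mechanism of \citet{hardt2010} in differential privacy. Our contribution is the observation that these ideas, applied to the span of the losses seen so far, already prove the low rank theorem.

\section{Problem Setup and Main Results}

In round $t=1,\dots,T$ the learner picks a distribution $x_t$ from the simplex $\Delta_N$, then sees a vector $\ell_t\in[-1,1]^N$ and pays $\ell_t\cdot x_t$. Her regret is
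\[
\regret_T~=~\sum_{t=1}^T \ell_t\cdot x_t-\min_{i\in[N]}\sum_{t=1}^T\ell_t(i)~.
\]
Let $L$ be the matrix with columns $\ell_1,\dots,\ell_T$. The learner knows nothing in advance about $T$, the rank of $L$, or its column space. In our algorithms $x_t$ is a deterministic function of $\ell_1,\dots,\ell_{t-1}$, so a bound for every fixed loss sequence also holds against adaptive adversaries.

\subsection{Main Results}

We prove the guarantee of Theorem~1 of \citet{hazan2016}, in the same model, for a different algorithm. Their proof gives the constant $8$.

\begin{theorem}\label{thm:main}
For every $T$ and all $\ell_1,\dots,\ell_T\in[-1,1]^N$, Algorithm~\ref{alg:main} satisfies $\regret_T\le 4d\sqrt{T}$, where $d=\rank(L)$.
\end{theorem}

The entire proof is in Sections~\ref{sec:prelim} and~\ref{sec:upper}. The probabilities played by Algorithm~\ref{alg:main} are ratios of volumes of polytopes, and we do not claim that they can be computed exactly in polynomial time. For readers concerned with running time, Appendix~\ref{sec:efficient} proves the following independent supplement.

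\begin{theorem}\label{thm:efficient}
For every $T$ and all $\ell_1,\dots,\ell_T\in[-1,1]^N$ with $d=\rank(L)\ge1$, Algorithm~\ref{alg:efficient} satisfies $\regret_T\le 4\sqrt{2dT\log_2(4d)}$. Each of its rounds takes only elementary linear algebra and one convex quadratic program over $\Delta_N$.
\end{theorem}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Write $S_t=\ell_1+\dots+\ell_t$, with $S_0=0$. For $y\in\reals^N$, let $\min(y)$ be its smallest coordinate, and let $M(y)$ be the standard basis vector of the first coordinate attaining it. For a subspace $V\subseteq\reals^N$, put
\[
K(V)=V\cap[-1,1]^N~.
\]
This is a convex body in $V$, symmetric about the origin. Volume and uniform distributions on it refer to Lebesgue measure on $V$. For $V=\{0\}$ the uniform distribution is the point mass at $0$.

\subsection{Be the Leader}

A perturbed leader who sees $\ell_t$ in advance has regret at most the length of the path traced by the perturbations.

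\begin{lemma}[cf.\ \citealp{kalai2005}]\label{lem:btl}
For any $p_1,\dots,p_T\in\reals^N$, with $p_0=p_{T+1}=0$,
\[
\sum_{t=1}^T\ell_t\cdot M(S_t+p_t)-\min(S_T)~\le~\sum_{t=1}^{T+1}\|p_t-p_{t-1}\|_\infty~.
\]
\end{lemma}

\begin{proof}
With $e=M(S_t+p_t)$ we have
\[
\ell_t\cdot e=\min(S_t+p_t)-(S_{t-1}+p_t)\cdot e
\le\min(S_t+p_t)-\min(S_{t-1}+p_{t-1})+\|p_t-p_{t-1}\|_\infty~.
\]
Sum over $t$ and use $\min(S_T+p_T)\le\min(S_T)+\|p_T\|_\infty$.
\end{proof}

\subsection{Shifting a Section of the Cube}

\begin{lemma}\label{lem:shift}
Let $\dim V\le d$, and let $z$ be uniform on $K=K(V)$. For every $\ell\in K$, every $r\ge1$ and every measurable $f:V\to[-1,1]$,
\[
\E f(rz)-\E f(\ell+rz)~\le~\frac{d}{r}~.
\]
\end{lemma}

\begin{proof}
The two expectations are the averages of $f$ over $rK$ and over $\ell+rK$. Since $K$ is convex and contains $\pm\ell$, both bodies contain
\[
C=\tfrac12\ell+\bigl(r-\tfrac12\bigr)K~.
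\]
The set $C$ takes up a fraction $(1-\frac1{2r})^{\dim V}\ge1-\frac{d}{2r}$ of the volume of each. Its contributions to the two averages cancel, and what remains of each average is at most $\frac d{2r}$ in absolute value.
\end{proof}

\section{Upper Bound}\label{sec:upper}

Consider first a learner who is given the span $V$ of all the losses, and plays $\E\,M(S_{t-1}+rz)$ with $z$ uniform on $K(V)$. By Lemma~\ref{lem:shift} she loses at most $d/r$ per round more than she would by playing $\E\,M(S_t+rz)$, and by Lemma~\ref{lem:btl} the latter has regret at most $2r$. Taking $r=\sqrt{dT}$ gives regret at most $3\sqrt{dT}$.

Algorithm~\ref{alg:main} uses the span observed so far in place of $V$, and the radius $\sqrt t$, which requires no knowledge of $d$ or $T$.

\begin{algorithm}[h!]
\caption{Perturbed Leader in the Observed Span}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
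\STATE Let $V_t=\spn(\ell_1,\dots,\ell_{t-1})$.
\STATE Play $x_t=\E\,M(S_{t-1}+\sqrt t\,z_t)$, where $z_t$ is uniform on $K(V_t)$, and observe $\ell_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the loss sequence. Since $x_t$ depends on $z_t$ only through its law, we may take $z_t=z_{t-1}$ whenever $V_t=V_{t-1}$. Put $p_t=\sqrt t\,z_t$. Then $\regret_T=A+\E B$, where
\[
A=\sum_{t=1}^T\E\bigl[\ell_t\cdot M(S_{t-1}+p_t)-\ell_t\cdot M(S_t+p_t)\bigr]~,
\qquad
B=\sum_{t=1}^T\ell_t\cdot M(S_t+p_t)-\min(S_T)~.
\]

We first bound $A$. There are $d$ rounds with $\ell_t\notin V_t$, and each contributes at most $2$. In any other round $\ell_t\in K(V_t)$, so Lemma~\ref{lem:shift} with $f(y)=\ell_t\cdot M(S_{t-1}+y)$ bounds the contribution by $d/\sqrt t$. If round $1$ is of this second kind, then $\ell_1=0$ and it contributes nothing. Hence
\[
A~\le~2d+\sum_{t=2}^T\frac d{\sqrt t}~\le~2d+d\,(2\sqrt T-2)~=~2d\sqrt T~.
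\]

By Lemma~\ref{lem:btl}, $B$ is at most the length, in $\|\cdot\|_\infty$, of the path $0,p_1,\dots,p_T,0$. While $V_t=\{0\}$ the path stays at the origin. The remaining rounds split into at most $d$ intervals on which $V_t$ is constant, and inserting a visit to the origin between intervals can only lengthen the path. Within one interval $z_t$ is a fixed point of the cube, so the path moves outward along a single ray, to distance at most $\sqrt T$, and then returns. Hence $B\le2d\sqrt T$ for every outcome of the noise, and $\regret_T\le4d\sqrt T$.
\end{proof}

\section{Discussion and Open Problems}

The rank entered the proof in two ways: as the exponent in the scaling of volume, and as the number of times that the span can grow. The first alone leads to $\sqrt{dT}$, which matches the lower bound of \citet{hazan2016}. The second accounts for the extra factor $\sqrt d$ in Theorem~\ref{thm:main}. Theorem~\ref{thm:efficient} reduces that factor to $O(\sqrt{\log(2d)})$, and we do not know how to remove it.

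\begin{question}
When the subspace is unknown, can the logarithm in Theorem~\ref{thm:efficient} be replaced by an absolute constant, uniformly in $N$, $T$ and $d$?
\end{question}

\appendix

\section{An Efficient Algorithm with a Sharper Bound}\label{sec:efficient}

This appendix proves Theorem~\ref{thm:efficient} and plays no part in the proof of Theorem~\ref{thm:main}.

Algorithm~\ref{alg:efficient} is mirror descent with a growing quadratic regularizer, analyzed as in \citet{duchi2011}. The regularizer is built from a short list of vectors in the cube, which acts like a volumetric spanner \citep{hazan2013}. Storing a vector when it leaves the current ellipsoid, and counting the stored vectors by a determinant, is a known technique \citep[e.g.,][]{woodruff2022}. The count usually depends on a condition number or a bit length. We avoid this by storing a normalized residual whenever the span grows.

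For the current list $w_1,\dots,w_m$, write $W=\spn(w_1,\dots,w_m)$ and $H=\sum_jw_jw_j\tr$. For a set $I$ of coordinates, $y_I$ is the restriction of a vector $y$ to $I$, and $H_I$ is the principal submatrix of $H$ on $I$. The empty matrix has determinant $1$.

\begin{algorithm}[h!]
\caption{Mirror Descent with a Stored List}\label{alg:efficient}
\begin{algorithmic}[1]
\STATE Start with an empty list, $I=\emptyset$, and any $x_1\in\Delta_N$.
\FOR{$t=1,2,\dots$}
\STATE Play $x_t$ and observe $\ell_t$.
\STATE (a) If $\ell_t\notin W$, take $v\in W$ with $v_I=(\ell_t)_I$, append $w=(\ell_t-v)/\|\ell_t-v\|_\infty$ to the list, and add to $I$ one coordinate $i$ with $|w(i)|=1$.
\STATE (b) If now $H-\ell_t\ell_t\tr$ is not positive semidefinite, append $\ell_t$ to the list.
\STATE (c) With $Q_t(y)=\frac14\sum_j\sqrt{t/j}\,(w_j\cdot y)^2$, choose $x_{t+1}\in\arg\min_{x\in\Delta_N}\{\ell_t\cdot x+Q_t(x-x_t)\}$.
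\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:count}
Step (a) is well defined, and after $T$ rounds the list has length $m\le2d\log_2(4d)$.
\end{lemma}

\begin{proof}
Let $k=\dim W$. We show by induction on the insertions that $|I|=k$ and $\det H_I\ge2^{m-k}$. Both hold for the empty list. Whenever they hold, the vectors $(w_j)_I$ span $\reals^I$, so restriction to $I$ is a bijection from $W$ to $\reals^I$. In particular the vector $v$ in step (a) exists.

In an insertion of type (a), $w$ vanishes on $I$, so $i\notin I$. Before the insertion $H$ has rank $k$, so $H_{I\cup\{i\}}$ is singular. The insertion adds $1$ to the $(i,i)$ entry of this submatrix and leaves its other entries unchanged. Its new determinant is therefore the cofactor $\det H_I$. Since $m$, $k$ and $|I|$ all grow by one, the claim persists.

In an insertion of type (b), $\ell_t\in W$. Put $a=(\ell_t)_I$ and $\alpha_j=(w_j)_I\tr H_I^{-1}a$. The vector $\sum_j\alpha_jw_j$ agrees with $\ell_t$ on $I$, and so equals $\ell_t$. Also $\sum_j\alpha_j^2=a\tr H_I^{-1}a$. If this number were at most $1$, Cauchy--Schwarz would give $(\ell_t\cdot y)^2\le y\tr Hy$ for all $y$, and there would be no insertion. Thus the insertion multiplies $\det H_I$ by $1+a\tr H_I^{-1}a>2$, which completes the induction.

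At the end $W=\spn(\ell_1,\dots,\ell_T)$, so $k=d$. The diagonal entries of $H_I$ are at most $m$, and Hadamard's inequality gives $2^{m-d}\le m^d$. With $s=m/d$ this yields $2^s\le2ds\le4d\cdot2^{s/2}$, so $s\le2\log_2(4d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Let $m$ be the final length of the list, fix $x^*\in\Delta_N$, and put $\delta_t=x_t-x_{t+1}$. The objective $F$ in step (c) has quadratic part $Q_t$, so first-order optimality gives $F(x^*)\ge F(x_{t+1})+Q_t(x^*-x_{t+1})$. Rearranging,
\[
\ell_t\cdot(x_t-x^*)~\le~\bigl[\ell_t\cdot\delta_t-Q_t(\delta_t)\bigr]+\bigl[Q_t(x^*-x_t)-Q_t(x^*-x_{t+1})\bigr]~.
\]
After step (b) we have $H\succeq\ell_t\ell_t\tr$, so $Q_t(\delta_t)\ge\frac14\sqrt{t/m}\,(\ell_t\cdot\delta_t)^2$. The first bracket is thus at most $\sqrt{m/t}$, and these brackets sum to at most $2\sqrt{mT}$.

With $Q_0=0$, the second brackets sum to at most $\sum_{t=1}^T(Q_t-Q_{t-1})(x^*-x_t)$. The coefficient of $(w_j\cdot y)^2$ in $Q_t$ is nondecreasing in $t$, from $0$ to $\frac14\sqrt{T/j}$. Moreover $(w_j\cdot(x^*-x_t))^2\le4$, since $w_j$ lies in the cube. So this sum is at most $\sum_{j=1}^m\sqrt{T/j}\le2\sqrt{mT}$.

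Altogether $\regret_T\le4\sqrt{mT}$, and Lemma~\ref{lem:count} finishes the proof.
\end{proof}

\end{document}
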